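# Does GAN Training Converge when the Generator Cannot Match the Data?

Claude

*Autonomous unpublished manuscript*

## Abstract

Mescheder, Geiger and Nowozin proved that GAN training with a zero-centered gradient penalty converges locally if the generator can reproduce the data exactly and both players are parameterized nondegenerately. For the $R_1$ penalty and analytic networks, we remove the realizability assumption and the nondegeneracy assumption on the discriminator. The optimal discriminators may form a singular set, and the equilibrium need not be a Nash equilibrium. Our theorem gives convergence rates and contains the original one for smooth networks. We then perturb the data distribution, for instance by passing to a finite training set. Near regular generator parameters, which have full measure, training cannot cycle: it converges or slowly drifts away, and until it leaves the generator stays accurate. We also prove convergence with minibatch gradients. Simple examples show that these extensions are not automatic. In particular, the $R_1$ and $R_2$ penalties cease to be equivalent under arbitrarily small misspecification.

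## 1. Introduction

Generative adversarial networks (GANs; Goodfellow et al., 2014) are trained by letting two players follow the gradients of opposing objectives. Such dynamics can oscillate even when they start next to a solution.

Building on Nagarajan & Kolter (2017), Mescheder et al. (2018, Theorem 4.1) showed that penalizing the discriminator's input gradient on real data ($R_1$) or on generated data ($R_2$) makes training locally convergent. Their theorem has been extended to other penalty measures (Kim et al., 2018), to all learning-rate ratios (Fiez & Ratliff, 2021) and to the relativistic loss (Huang et al., 2024). These results assume *realizability*: some generator produces exactly the data distribution. They also need the kernel of the Jacobian to be tangent to a manifold of equilibria, which can fail when the discriminator has idle units. Mescheder et al. left the non-realizable case and the effect of finite samples open.

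The general theory of min-max games closes only part of this gap. Jin et al. (2020) and Fiez & Ratliff (2021) need a negative definite Hessian for the maximizing player. Wang & Chizat (2023) and Chae et al. (2024) allow this Hessian to be singular, but their local stability results use an invertible Jacobian. Chen et al. (2021) use the Łojasiewicz inequality together with strong concavity, and gradient inequalities for the two players do not by themselves give convergence (Mourrat, 2026). Other work reaches degenerate points by changing the algorithm (Zheng et al., 2023; Hu & Simchi-Levi, 2026; arXiv:2612.22308).

| Local convergence result | Non-realizable data | Permitted kernel of the Jacobian |
|---|---|---|
| Mescheder et al.; Huang et al. | no | tangent to a manifold of equilibria |
| Jin et al.; Fiez & Ratliff (general games) | at strict local minimax points | trivial |
| Wang & Chizat | at local Nash equilibria | trivial |
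| Theorem 3.1 | yes | generator reparameterizations and arbitrary discriminator directions |

In this paper we keep the algorithm and replace the linearization argument by a Lyapunov function. We make three contributions:

- We prove local convergence of $R_1$-regularized training without realizability and at singular discriminators (Theorem 3.1), under a condition that can be checked from the Hessian (Lemma 3.2).
- We describe the dynamics uniformly over nearby data distributions, including empirical ones (Theorem 3.4), and treat minibatches (Theorem 3.5).
- We give four examples that delimit these results. One of them separates $R_1$ from $R_2$.

The proofs are in the supplementary material.

## 2. Instabilities beyond the realizable case

### 2.1. Background

Let $G_\theta$ be a generator with output distribution $p_\theta$, let $D_\psi$ be a discriminator, and write $u=(\theta,\psi)\in\mathbb R^{d_G}\times\mathbb R^{d_D}$. For $\gamma>0$ put

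$$L(\theta,\psi)=\mathrm E_{p(z)}f(D_\psi(G_\theta(z)))+\mathrm E_{p_{\mathcal D}}f(-D_\psi(x)),$$

$$R_1=\tfrac\gamma2\,\mathrm E_{p_{\mathcal D}}|\nabla_xD_\psi|^2,\qquad R_2=\tfrac\gamma2\,\mathrm E_{p_\theta}|\nabla_xD_\psi|^2 .$$

The generator minimizes $L$ and the discriminator maximizes $L-R_i$. Since $R_1$ does not depend on $\theta$, training with $R_1$ is a zero-sum game with objective $\mathcal L=L-R_1$. For a learning-rate ratio $\tau>0$, its vector field is

$$v=(-\nabla_\theta\mathcal L,\ \tau\nabla_\psi\mathcal L).$$

Simultaneous gradient descent (SimGD) maps $u$ to $u+hv(u)$. Alternating gradient descent (AltGD) updates $\theta$ first and uses the new value to update $\psi$. We call a method *locally convergent* at $u^*$ if, for every neighborhood $U$ of $u^*$, all trajectories that start close enough to $u^*$ remain in $U$ and converge to a stationary point.

Throughout, $G$, $D$ and $f$ are $C^\infty$, and the latent and data distributions have compact support. The model is *analytic* if $G$, $D$ and $f$ are real analytic, as for tanh, softplus or GELU networks with the logistic loss. In that case $\mathcal L$ is analytic.

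Define

$$\eta(\psi)=\mathrm E_{p_{\mathcal D}}\big[D_\psi^2+|\nabla_xD_\psi|^2\big],\qquad g(\theta)=\mathrm E_{p_\theta}\big[\nabla_\psi D_\psi|_{\psi=\psi^*}\big].$$

Mescheder et al. prove local linear convergence for both penalties at $u^*=(\theta^*,\psi^*)$ under the following conditions, whose labels we keep.

- **I.** $p_{\theta^*}=p_{\mathcal D}$, and $D_{\psi^*}$ vanishes near $\operatorname{supp}p_{\mathcal D}$.
- **II.** $f'(0)\ne0$ and $f''(0)<0$.
- **III(i).** $\{\eta=0\}$ is a $C^1$ manifold near $\psi^*$, and $\nabla^2\eta(\psi^*)$ is positive in all non-tangent directions.
- **III(ii).** $\{\theta:p_\theta=p_{\mathcal D}\}$ is a $C^1$ manifold near $\theta^*$, and $g'(\theta^*)$ is nonzero in all non-tangent directions.

### 2.2. Four Dirac-GANs

Following Mescheder et al., we first test what can go wrong on point masses. In this subsection $f(s)=-\log(1+e^{-s})$, $\gamma=1$, and $\tau$ is arbitrary.

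Without III(i), convergence need not be linear.

**Lemma 2.1.** *Let $p_{\mathcal D}=\delta_{(0,0)}$, $p_\theta=\delta_{(\theta,0)}$ and $D_\psi(x)=\psi_1(x_1+x_2)+\psi_2^jx_2$ with $j\ge2$. Conditions I, II and III(ii) hold at the origin. For small $h$, both methods with $R_1$ have trajectories that start arbitrarily close to the origin and satisfy $|\theta_k|\asymp k^{-j/(2j-2)}$.*

The next three examples satisfy all of I–III at the origin when $t=0$. For $t>0$ their data are not realizable. First, the equilibrium can disappear.

**Lemma 2.2.** *Let $p_{\mathcal D}=\delta_{(0,t)}$, $p_\theta=\delta_{(\theta,0)}$ and $D_\psi(x)=\psi_1x_1+\psi_2x_2^2$. For $0<t\le1$, $\mathcal L$ has no stationary point with $|\psi_2|\le1/10$.*

Second, it can persist and lose stability.

**Lemma 2.3.** *Let $p_{\mathcal D}=\delta_{(t,0,t)}$, $p_\theta=\delta_{(\theta_1,\theta_1\theta_2,0)}$ and $D_\psi(x)=\psi_1x_1+\psi_2x_1x_2-\psi_2^2x_3^2$. For $t>0$, the point $\theta=(t,0)$, $\psi=0$ is a Nash equilibrium of $\mathcal L$. It is unstable for SimGD at every learning rate.*

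Here the rank of the generator's parameterization drops at $\theta_1=0$. We will see that with $R_1$ such a drop is the only way to lose stability. With $R_2$ it is not.

**Lemma 2.4.** *Let $p_{\mathcal D}=\delta_{(0,t)}$, $p_\theta=\delta_{(\theta,0)}$ and*

$$D_\psi(x)=\psi_1x_1+\psi_2x_2+\psi_3x_1x_2+\psi_1\psi_3x_2^2+\psi_3^2x_2^4 .$$

*For small $t>0$, the $R_2$-regularized game has a local Nash equilibrium within distance $t$ of the origin that is unstable for SimGD and AltGD at every learning rate.*

### 2.3. What replaces the linearization?

In these examples the Jacobian has eigenvalues at or near zero, and the slow motion in the corresponding directions decides the outcome. Suppose that this motion is carried by the discriminator. In a zero-sum game it then increases $\mathcal L$. The fast motion is a damped rotation, which decreases a suitable quadratic form in $v$. This suggests the Lyapunov function

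$$V=v^{\mathsf T}Pv-\big(\mathcal L-\mathcal L(u^*)\big).$$

Seung (2019) used such a function with scalar $P$, which requires strict convexity or concavity for one of the players. Neither holds here, so we adapt the matrix $P$ to the rotation. We then have to show that $V$ controls the error although $u^*$ is a saddle point, and that reparameterizations of the generator do not take over the slow motion. The final step is the finite-length argument of Łojasiewicz (see Absil et al., 2005).

## 3. General convergence results

### 3.1. Convergence

From now on $p_{\mathcal D}$ is arbitrary. Non-realizable GANs may have no Nash equilibrium (Farnia & Ozdaglar, 2020), so we ask for less.

**Assumption 1.** $v(u^*)=0$, and $\psi^*$ is a local maximizer of $\mathcal L(\theta^*,\cdot)$, not necessarily a strict one.

The discriminator's suboptimality is $H(\psi)=\mathcal L(u^*)-\mathcal L(\theta^*,\psi)$. Our targets and error measure are

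$$\mathcal M_G=\{\theta:L(\theta,\cdot)=L(\theta^*,\cdot)\},\qquad \mathcal M_D=\{\psi:H(\psi)=0\},$$

$$\mathcal E(u)=\operatorname{dist}(\theta,\mathcal M_G)^2+H(\psi).$$

The next assumption holds automatically for analytic models.

**Assumption 2.** For some $\rho\in[\frac12,1)$, we have $|\mathcal L-\mathcal L(u^*)|^\rho\le C|\nabla\mathcal L|$ near $u^*$.

Let $N(\theta)=\{x:x\cdot\nabla_\theta L(\theta,\psi)=0\text{ for all }\psi\}$ be the space of generator directions that no discriminator detects. We call $\theta$ *regular* if $\dim N$ is constant near $\theta$. Regularity does not depend on the data. In an analytic model almost every $\theta$ is regular, and near a regular $\theta^*$ the set $\mathcal M_G$ is a smooth manifold (Lemma A.2).

**Assumption 3.** At least one of the following holds:

- (a) $\theta^*$ is regular.
- (b) $\mathcal M_G$ is a smooth manifold near $\theta^*$, and $|\nabla_\theta\mathcal L(\theta,\psi)|^2\le CH(\psi)$ for all $(\theta,\psi)$ near $u^*$ with $\theta\in\mathcal M_G$.

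Let $T$ be the tangent space of $\mathcal M_G$ at $\theta^*$, and write

$$\nabla^2\mathcal L(u^*)=\begin{pmatrix}A&B^{\mathsf T}\\B&-Q\end{pmatrix},\qquad J=v'(u^*)=\begin{pmatrix}-A&-B^{\mathsf T}\\\tau B&-\tau Q\end{pmatrix}.$$

Assumption 1 gives $Q\succeq0$. The matrix $A$ vanishes under condition I, but in general it can be indefinite.

**Assumption 4.** The nonzero eigenvalues of $J$ have negative real part, and $\ker J\subset T\times\mathbb R^{d_D}$.

Apart from the boundary case of purely imaginary eigenvalues, the first half is necessary for stability at small learning rates. The second half is the counterpart of III(ii). We do not assume that $\mathcal M_D$ is a manifold or that $\ker J$ is tangent to a set of equilibria.

The rates are expressed through

$$r_k=e^{-chk}\quad(\rho=\tfrac12),\qquad r_k=(1+hk)^{-1/(2\rho-1)}\quad(\rho>\tfrac12),$$

where $c>0$ does not depend on $h$ or $k$.

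**Theorem 3.1.** *Under Assumptions 1–4, SimGD and AltGD are locally convergent at $u^*$ for all small $h$. Trajectories that start close enough to $u^*$ have finite length, their limit lies in $\mathcal M_G\times\mathcal M_D$, and*

$$\mathcal E(u_k)\le Cr_k .$$

*The same holds if $v$ is replaced by a smooth field $w$ with $|w-v|=o(|v|)$ as $u\to u^*$.*

In particular, $\operatorname{dist}(\theta_k,\mathcal M_G)=O(k^{-a})$ for some $a>\frac12$. By Lemma 2.1, no single $a>\frac12$ works for all models.

### 3.2. Checking the assumptions

Assumption 4 follows from one matrix inequality.

**Lemma 3.2.** *Suppose Assumptions 1 and 3 hold, and let $\beta>0$ satisfy $\tau\beta^2\ge\|B\|^2$. If*

$$\Gamma:=A+B^{\mathsf T}Q(Q+\beta I)^{-2}B\ \text{ is positive definite on }T^\perp,\tag{1}$$

*then Assumption 4 holds.*

If $A\succeq0$, as at a local Nash equilibrium, then (1) holds for every $\tau$ as soon as $A+B^{\mathsf T}QB$ is positive definite on $T^\perp$. For general $A$, let $\beta\to0$. This shows that (1) holds for all large $\tau$ whenever $A+B^{\mathsf T}Q^\dagger B$ is positive definite on $T^\perp$, where $Q^\dagger$ is the pseudoinverse. Thus convergence with finite timescale separation (Fiez & Ratliff, 2021) extends to singular $Q$ and $J$.

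The data may be far from the model. In the setting of Section 2.2, take $\tau=1$, $p_{\mathcal D}=\delta_{(0,1)}$, $p_\theta=\delta_{(\theta,0)}$ and

$$D_\psi(x)=\psi_1x_1+(\psi_2\psi_3-b)x_2-\tfrac1{10}x_1^2,\qquad\text{where } b=f'(b).$$

The origin satisfies Assumptions 1–3 with $A=-\frac1{10}$, $B=(\frac12,0,0)^{\mathsf T}$ and $Q=\operatorname{diag}(1,0,0)$. For $\beta=\frac12$ we get $\Gamma=\frac19-\frac1{10}>0$. Training therefore converges locally, although the origin is not a local Nash equilibrium and $\mathcal M_D$ consists of two crossing lines.

In the realizable case, the gradient penalty supplies Assumption 3(b) and inequality (1).

**Corollary 3.3.** *Assume I, II and III(ii), and let $\gamma,\tau>0$ be arbitrary. Near $u^*$ we have $\mathcal M_G=\{p_\theta=p_{\mathcal D}\}$ and $\mathcal M_D=\{\eta=0\}$.*

- *(a) If the model is analytic, the conclusion of Theorem 3.1 holds for $R_1$, without III(i). It also holds when the generator uses the non-saturating loss.*
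- *(b) If III(i) holds, the conclusion holds with a linear rate for both $R_1$ and $R_2$, without analyticity.*

Part (b) recovers the theorem of Mescheder et al. under our standing smoothness and support assumptions.

### 3.3. Misspecified data and finite training sets

We now replace $p_{\mathcal D}$ by a nearby distribution $q$, without assuming that the new game has an equilibrium.

Let the model be analytic. Let $K$ be a compact connected set of points, each of which satisfies Assumptions 1, 3(a) and 4 for $p_{\mathcal D}$. For example, $K$ can be a single point as in Corollary 3.3(a) with regular $\theta^*$. The objects $\mathcal M_G$, $H$ and $\mathcal E$ are the same for all points of $K$ (Section C.4). We choose an exponent $\rho$ that is valid at all of them.

Fix a compact set $\mathcal X\supset\operatorname{supp}p_{\mathcal D}$ and an open ball $\Omega$ containing the discriminator parameters of $K$. For a distribution $q$ on $\mathcal X$, let $\mathcal L_q$ be the $R_1$-regularized objective with data $q$. Then

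$$\mathcal L_q-\mathcal L=\Delta_q(\psi):=\int\Big(f(-D_\psi)-\tfrac\gamma2|\nabla_xD_\psi|^2\Big)\,d(q-p_{\mathcal D}).$$

We measure the perturbation by $\varepsilon=\|\Delta_q\|_{C^2(\Omega)}$. The integrand and its $\psi$-derivatives are Lipschitz on $\mathcal X$, so $\varepsilon\le CW_1(q,p_{\mathcal D})$.

**Theorem 3.4.** *For every sufficiently small $\delta>0$ there are $h_0,\varepsilon_0,\delta_0,c,C>0$ with the following property. Run SimGD or AltGD on $\mathcal L_q$ with $h\le h_0$, $\varepsilon\le\varepsilon_0$ and $\operatorname{dist}(u_0,K)<\delta_0$. Let $k_{\rm ex}$ be the first index with $\operatorname{dist}(u_k,K)\ge\delta$.*

- *(a) If $k_{\rm ex}=\infty$, the iterates converge to a stationary point of $\mathcal L_q$.*
- *(b) The method is locally convergent at every point that has distance less than $\delta$ from $K$ and satisfies Assumption 1 for $\mathcal L_q$.*
- *(c) $\mathcal E(u_k)\le C(r_k+\varepsilon^{1/\rho})$ for all $k<k_{\rm ex}$.*
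- *(d) $k_{\rm ex}\ge c/(h\varepsilon)$. If some neighborhood of $K$ contains no further stationary points of $\mathcal L$, then $k_{\rm ex}=\infty$.*
- *(e) If $K$ is a single point satisfying I–III and $\operatorname{supp}q\subset\operatorname{supp}p_{\mathcal D}$, then $k_{\rm ex}\ge c/(h\varepsilon^2)$.*

No nondegeneracy is assumed for the perturbed game, and the constants do not depend on $q$. Lemma 2.2 shows that $k_{\rm ex}$ can be finite. Part (b) fails without regularity by Lemma 2.3, and it fails for $R_2$ by Lemma 2.4.

Suppose $q$ is the empirical distribution of $n$ independent samples from $p_{\mathcal D}$. Then $\Delta_q$ is an average of $n$ independent, centered, bounded elements of the Sobolev space $W^{s,2}(\Omega)$. For $s>2+d_D/2$ this Hilbert space embeds in $C^2$, so $\mathrm E\,\varepsilon^2\le C/n$. Hence, in the setting of (e) and with high probability, the generator comes within $O(n^{-1/2})$ of $\mathcal M_G$ after $O(h^{-1}\log n)$ steps. It remains that close for at least order $n/h$ steps.

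### 3.4. Minibatches

Finally, suppose each step estimates $v$ from fresh samples of $p(z)$ and $p_{\mathcal D}$, with any batch size.

**Theorem 3.5.** *Suppose Assumptions 1–4 hold, and use learning rates $h_k=h(k+1)^{-a}$ with $\frac34<a\le1$. Let $U$ be a neighborhood of $u^*$. For both methods, the probability that the iterates remain in $U$ and converge to a stationary point in $\mathcal M_G\times\mathcal M_D$ tends to one as $(u_0,h)\to(u^*,0)$.*

For minimization problems, stochastic convergence under a Łojasiewicz inequality was studied by Tadić (2015).

## 4. Conclusion

Local convergence of $R_1$-regularized training needs neither a generator that matches the data nor a nondegenerate discriminator. The reason is that $R_1$ keeps the game zero-sum, so that slow motion of the discriminator increases the common objective. The $R_2$ penalty lacks this structure and can lose stability under arbitrarily small misspecification.

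Our results are local, keep a nondegeneracy condition on the generator, and do not cover ReLU networks. We also leave open whether III(i) can be dropped for $R_2$ in the exactly realizable case.

---

# Supplementary Material

## A. Preliminaries

In Sections A and C we take $\tau=1$. This loses no generality. The substitution $\psi=\sqrt\tau\,\tilde\psi$ turns both methods into their versions with ratio one, and it replaces $(B,Q)$ by $(\sqrt\tau B,\tau Q)$. It preserves the assumptions, and it preserves (1) if $\beta$ is replaced by $\tau\beta$.

We write $\ell=\mathcal L-\mathcal L(u^*)$ and $S=\operatorname{diag}(-I,I)$, so that $v=(v_\theta,v_\psi)=S\nabla\ell$. Orthogonal projections are denoted by $\Pi$. The constants $c,C>0$ may change from line to line.

### A.1. Analytic tools

We use four classical facts.

1. *Gradient inequality* (Łojasiewicz, 1965). Near a critical point $\bar u$ of an analytic function $F$, we have $|F-F(\bar u)|^\rho\le C|\nabla F|$ for some $\rho\in[\frac12,1)$.
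2. *Interpolation* (Nirenberg, 1959). For a smooth function $b$ on a closed ball and $j\ge2$, we have $\|b'\|_\infty\le C_j\|b\|_\infty^{1-1/j}\|b\|_{C^j}^{1/j}$.
3. *Linear instability.* A fixed point of a smooth map is unstable if the Jacobian there has an eigenvalue of modulus greater than one.
4. *Centre manifolds* (Carr, 1981, Section 2.8). Let a smooth map of $(s,z)\in\mathbb R\times\mathbb R^d$ fix the origin, with linear part $(s,Mz)$, where $M$ has spectral radius below one. Suppose a smooth curve $z=\varphi(s)$ with $\varphi(0)=\varphi'(0)=0$ is invariant up to an error $O(|s|^p)$, $p>1$. Then there is a locally invariant curve $z=\varphi(s)+O(|s|^p)$.

The following lemma is the standard finite-length argument.

**Lemma A.1.** *Suppose nonnegative sequences satisfy $W_0\le C$ and, for $k<k'$,*

$$W_{k+1}\le W_k-chg_k^2,\qquad W_k^\rho\le Cg_k .$$

*Then $\sum_{k<k'}hg_k\le C'W_0^{1-\rho}$, and $W_k\le C'r_k$ for $k\le k'$. The constants do not depend on $h$ or $k'$.*

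*Proof.* If $W_k=0$, then $g_k=0$ and the sequences stay at zero. Otherwise concavity gives

$$W_k^{1-\rho}-W_{k+1}^{1-\rho}\ge(1-\rho)W_k^{-\rho}chg_k^2\ge c'hg_k,$$

which we sum over $k$. Moreover $W_{k+1}\le W_k-c'hW_k^{2\rho}$. This is the stated rate when $\rho=\frac12$. For $\rho>\frac12$, convexity of $W\mapsto W^{1-2\rho}$ gives $W_{k+1}^{1-2\rho}\ge W_k^{1-2\rho}+(2\rho-1)c'h$. ∎

### A.2. Regular generator parameters

**Lemma A.2.** *Near a regular $\theta^*$, the space $N(\theta)$ depends continuously on $\theta$, and $\mathcal M_G$ is a smooth manifold with $T=N(\theta^*)$. In an analytic model almost every $\theta$ is regular. Under Assumptions 1 and 3, both $A$ and $B$ vanish on $T$.*

*Proof.* Choose $\psi_1,\dots,\psi_r$ such that the vectors $\nabla_\theta L(\theta^*,\psi_i)$ form a basis of $N(\theta^*)^\perp$. By regularity, the same gradients form a basis of $N(\theta)^\perp$ at nearby $\theta$. Thus $\pi=(L(\cdot,\psi_i))_{i\le r}$ is a submersion with $\ker\pi'(\theta)=N(\theta)$. Every $L(\cdot,\psi)$ is constant on the connected local fiber of $\pi$ through $\theta^*$. Conversely, $\pi$ is constant on $\mathcal M_G$. This proves the first claim.

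For the second claim, choose $\psi_1,\dots,\psi_r$ as above at a point where $\dim N$ is minimal. Some $r\times r$ minor of $\pi'$ is then a nonzero analytic function, and all points outside its zero set are regular.

Finally, let $x\in T$. Under 3(a), $\nabla_\theta\mathcal L\perp N(\theta)$ gives

$$|\Pi_T\nabla_\theta\mathcal L|\le\|\Pi_T-\Pi_{N(\theta)}\|\,|\nabla_\theta\mathcal L|.\tag{2}$$

The right side is $o(|u-u^*|)$, so $Ax=0$ and $Bx=0$. Under 3(b), the identity $x\cdot\nabla_\theta\mathcal L(\theta^*,\cdot)=0$ gives $Bx=0$. Also $\nabla_\theta\mathcal L(\cdot,\psi^*)$ vanishes on $\mathcal M_G$ near $\theta^*$, which gives $Ax=0$. ∎

### A.3. Eigenvalue bounds

*Proof of Lemma 3.2.* By Lemma A.2 and (1), $\Gamma$ is positive semidefinite with kernel $T$.

Let $(x,y)\in\ker J$. Then $Ax=-B^{\mathsf T}y$ and $Bx=Qy$, so

$$x^{\mathsf T}\Gamma x=-y^{\mathsf T}Qy+y^{\mathsf T}Q^3(Q+\beta I)^{-2}y\le0.$$

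Hence $x\in T$.

Now let $(x,y)$ be a complex eigenvector whose eigenvalue satisfies $\lambda\ne0$ and $\operatorname{Re}\lambda\ge0$. Then $y=(\lambda I+Q)^{-1}Bx$, so $x\neq0$ and we may take $|x|=1$. The vector $\lambda x=-Ax-B^{\mathsf T}y$ is orthogonal to $T$, and therefore $x^*\Gamma x>0$. Let $\sigma_i\ge0$ be the eigenvalues of $Q$, and let $b_i$ be the coordinates of $Bx$ in an orthonormal eigenbasis. The eigenvalue equation gives

$$\lambda+x^*Ax+\sum_i\frac{|b_i|^2}{\lambda+\sigma_i}=0.\tag{3}$$

If $|\lambda|\le\beta$, then $\operatorname{Re}\,(\lambda+\sigma_i)^{-1}\ge\sigma_i/(\sigma_i+\beta)^2$. The left side of (3) then has real part at least $x^*\Gamma x$, a contradiction.

If $|\lambda|>\beta\ge\|B\|$, then $\sum_i|b_i|^2/|\lambda+\sigma_i|^2<1$. The imaginary part of (3) now forces $\lambda$ to be real. Since

$$\lambda>\|B\|^2/\beta\ge\sum_i|b_i|^2\sigma_i/(\sigma_i+\beta)^2,$$

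the left side of (3) is again at least $x^*\Gamma x$. ∎

We use Assumption 4 through two consequences. The matrix in the first is the generator Hessian of the proximal objective of Farnia & Ozdaglar (2020), taken with the Euclidean norm.

**Lemma A.3.** *Under Assumptions 1, 3 and 4:*

- *(a) There are $\beta,\mu>0$ such that $A+B^{\mathsf T}(Q+\beta I)^{-1}B\succeq\mu I$ as a quadratic form on $T^\perp$.*
- *(b) The space $Y=(\ker J)^\perp$ contains $T^\perp\times\{0\}$, and there is $P_0\succ0$ with $P_0J+J^{\mathsf T}P_0=-\Pi_Y$.*

*Proof.* (a) For $\lambda>0$ the matrix $\lambda I-J$ is invertible. Hence so is its Schur complement $\lambda I+A+B^{\mathsf T}(Q+\lambda I)^{-1}B$. This symmetric matrix is positive definite for large $\lambda$, and thus for all $\lambda>0$. Letting $\lambda\to0$ shows that $\Sigma=A+B^{\mathsf T}Q^\dagger B$ is nonnegative on $X=\{x:Bx\in\operatorname{range}Q\}$.

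Suppose $x\in X$ and $x^{\mathsf T}\Sigma x=0$. Then $\Sigma x\in X^\perp=B^{\mathsf T}\ker Q$, say $\Sigma x=-B^{\mathsf T}y_0$ with $Qy_0=0$. It follows that $(x,Q^\dagger Bx+y_0)\in\ker J$, so $x\in T$. Thus $\Sigma$ is positive definite on $X\cap T^\perp$.

If (a) failed, there would be $\beta_j\to0$ and unit vectors $x_j\in T^\perp$ with $x_j^{\mathsf T}(A+B^{\mathsf T}(Q+\beta_jI)^{-1}B)x_j\le0$. The component of $Bx_j$ in $\ker Q$ would then be $O(\sqrt{\beta_j})$. A limit point $x$ would be a unit vector in $X\cap T^\perp$ with $x^{\mathsf T}\Sigma x\le0$, which is impossible.

(b) Assumption 4 and Lemma A.2 give $\ker J=T\times(\ker Q\cap\ker B^{\mathsf T})$. This space is invariant under $S$, and $J^{\mathsf T}=SJS$, so it equals $\ker J^{\mathsf T}$. Therefore $J$ is block diagonal with respect to $Y\oplus\ker J$, and all eigenvalues of its block $J_Y$ have negative real part. Take $P_0=\int_0^\infty e^{tJ_Y^{\mathsf T}}e^{tJ_Y}dt$ on $Y$ and $P_0=I$ on $\ker J$. ∎

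## B. Proofs for the Dirac-GANs

Here $f'(0)=\frac12$ and $f$ is concave. At the origin, with $t=0$ where applicable, conditions I and II are clear. The claims about III can be read off from the following table.

| Lemma | $\eta(\psi)$ | $g(\theta)$ |
|---|---|---|
| 2.1 | $\psi_1^2+(\psi_1+\psi_2^j)^2$ | $(\theta,0)$ |
| 2.2 | $\psi_1^2$ | $(\theta,0)$ |
| 2.3 | $\psi_1^2$ | $(\theta_1,\theta_1^2\theta_2)$ |
| 2.4 | $\psi_1^2+\psi_2^2$ | $(\theta,0,0)$ |

*Proof of Lemma 2.1.* Up to a constant, $\mathcal L=f(\theta\psi_1)-\frac12\psi_1^2-\frac12(\psi_1+\psi_2^j)^2$. The $(\theta,\psi_1)$ block of $J$ has trace $-2\tau$ and determinant $\tau/4$. For small $h$, the corresponding block of either update therefore has spectral radius below one.

At $(\theta,\psi_1,\psi_2)=(2s^j,0,s)$, both updates fix $\theta$ and $\psi_1$ and send $s$ to $s-h\tau js^{2j-1}$. This curve is thus invariant up to $O(|s|^{3j-2})$. Hence there is a locally invariant curve $(\theta,\psi_1)=(2s^j,0)+O(|s|^{3j-2})$. On it,

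$$s_{k+1}=s_k-h\tau js_k^{2j-1}(1+o(1)).$$

For small $s_0>0$ this gives $s_k\asymp k^{-1/(2j-2)}$ and $\theta_k\sim2s_k^j$. ∎

*Proof of Lemma 2.2.* We have $\partial_{\psi_2}\mathcal L=-t^2\big(f'(-t^2\psi_2)+4\psi_2\big)$. In the stated range the bracket is at least $f'(0.1)-0.4>0$. ∎

*Proof of Lemma 2.3.* The objective is

$$\mathcal L=f(\theta_1\psi_1+\theta_1^2\theta_2\psi_2)+f(t^2\psi_2^2-t\psi_1)-\tfrac12\big(\psi_1^2+t^2\psi_2^2+4t^2\psi_2^4\big).$$

It equals $2f(0)$ whenever $\psi=0$. At $\theta=(t,0)$, concavity gives $\mathcal L\le2f(0)-\frac12\psi_1^2-2t^2\psi_2^4$. So the point is a Nash equilibrium. The only term of the quadratic expansion there that involves $\theta_2$ or $\psi_2$ is $\frac12t^2\theta_2\psi_2$. The SimGD update therefore has the eigenvalues $1\pm ih\sqrt\tau\,t^2/2$, which lie outside the unit circle. ∎

*Proof of Lemma 2.4.* The discriminator maximizes

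$$f(\theta\psi_1)+f(-t\psi_2-t^2\psi_1\psi_3-t^4\psi_3^2)-\tfrac12\psi_1^2-\tfrac12(\psi_2+\theta\psi_3)^2 .$$

Let $b\in(0,\frac12)$ solve $b=f'(t^2b)$, so that $b\to\frac12$ as $t\to0$. The point $\theta=0$, $\psi=(0,-tb,0)$ is stationary. At this $\psi$ the generator's loss is constant in $\theta$. The discriminator's Hessian consists of a negative entry for $\psi_2$ and the block

$$-\begin{pmatrix}1&bt^2\\bt^2&2bt^4\end{pmatrix}\prec0$$

for $(\psi_1,\psi_3)$. So the point is a local Nash equilibrium.

In the linearized dynamics $\psi_2$ decouples, and the Jacobian for $(\theta,\psi_1,\psi_3)$ is

$$M=\operatorname{diag}(1,\tau,\tau)\begin{pmatrix}0&-\frac12&0\\\frac12&-1&-bt^2\\bt&-bt^2&-2bt^4\end{pmatrix},\qquad\det M=\tfrac12\tau^2bt^3(b-t)>0 .$$

The update has Jacobian $I+h\Lambda M$, where $\Lambda=I$ for SimGD and $\Lambda$ is lower triangular with unit diagonal for AltGD. A real $3\times3$ matrix with positive determinant has a positive eigenvalue. In both cases the update thus has an eigenvalue greater than one. ∎

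## C. Proofs of the general convergence results

### C.1. The Lyapunov function

For $\theta$ near $\theta^*$, let $\bar\theta$ be a nearest point of $\mathcal M_G$ and put $\alpha=\theta-\bar\theta$. Then $\alpha$ is normal to $\mathcal M_G$ at $\bar\theta$, and

$$\ell(\bar\theta,\cdot)=-H,\qquad\mathcal E=|\alpha|^2+H(\psi).$$

We first show that adding a multiple of $|v|^2$ to $-\ell$ turns the saddle into a local minimum.

**Lemma C.1.** *Suppose that Assumption 1 holds, that $\mathcal M_G$ is a smooth manifold near $\theta^*$, and that the inequality of Lemma A.3(a) holds. Put $\nu=1+\|B\|/\beta$ and $\kappa_0=1+\nu^2/\mu$. Then near $u^*$,*

$$\kappa_0|v|^2-\ell\ge c\,(|v|^2+\mathcal E).$$

*Proof.* Let $y=(Q+\beta I)^{-1}B\alpha$ and $d=(\alpha,y)$, so that $|d|\le\nu|\alpha|$. The generator parameter of $u-d$ is $\bar\theta$, so $\ell(u-d)=-H(\psi-y)\le0$. Taylor expansion at $u$ gives, as $u\to u^*$,

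$$0\ge\ell(u)-\nu|v||\alpha|+\tfrac12\big(\alpha^{\mathsf T}A\alpha+2y^{\mathsf T}B\alpha-y^{\mathsf T}Qy\big)-o(|\alpha|^2).$$

Replacing $Q$ by $Q+\beta I$ shows that the bracket is at least $\alpha^{\mathsf T}(A+B^{\mathsf T}(Q+\beta I)^{-1}B)\alpha$. This is at least $(\mu-o(1))|\alpha|^2$, because the normal space at $\bar\theta$ tends to $T^\perp$. Using $\nu|v||\alpha|\le\frac\mu4|\alpha|^2+\frac{\nu^2}\mu|v|^2$, we obtain

$$\kappa_0|v|^2-\ell\ge|v|^2+\tfrac\mu8|\alpha|^2 .$$

Finally, $H(\psi)=-\ell(\bar\theta,\psi)\le-\ell(u)+|v||\alpha|+C|\alpha|^2\le C(\kappa_0|v|^2-\ell)$. ∎

Together with Assumption 2, this yields

$$\mathcal E\le C|v|^{1/\rho}\quad\text{near }u^*.\tag{4}$$

Next we show that motion along $\mathcal M_G$ is negligible.

**Lemma C.2.** *Under Assumptions 1–4, $|\Pi_Tv_\theta|=o(|v|)$ as $u\to u^*$.*

*Proof.* Under 3(a) this follows from (2). Under 3(b), let $\chi$ be a smooth parameterization of $\mathcal M_G$ near $\theta^*$ by a small closed ball, and put $b_\psi=\nabla_\theta\mathcal L(\chi(\cdot),\psi)$. Then $\|b_\psi\|_\infty\le CH(\psi)^{1/2}$, and each $C^j$ norm of $b_\psi$ is bounded uniformly for $\psi$ near $\psi^*$. By interpolation, every unit vector $x$ tangent to $\mathcal M_G$ at $\bar\theta$ satisfies

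$$|\nabla^2_\theta\mathcal L(\bar\theta,\psi)\,x|\le C_jH(\psi)^{\frac12-\frac1{2j}} .$$

We also have $x\cdot\nabla_\theta\mathcal L(\bar\theta,\psi)=0$. Taylor expansion at $\bar\theta$, symmetry of the Hessian and (4) now give

$$|x\cdot v_\theta(u)|\le C_j|\alpha|H(\psi)^{\frac12-\frac1{2j}}+C|\alpha|^2\le C_j\,\mathcal E^{1-\frac1{2j}}\le C_j|v|^{(1-\frac1{2j})/\rho}.$$

Fix $j$ with $1-\frac1{2j}>\rho$, so that the right side is $o(|v|)$. Replacing the tangent space at $\bar\theta$ by $T$ changes the projection of $v_\theta$ by another $o(|v|)$. ∎

**Lemma C.3.** *Under Assumptions 1–4, let $P=\kappa P_0$, with $\kappa\ge2$ so large that $P\succeq(\kappa_0+1)I$. Near $u^*$, the function $V=v^{\mathsf T}Pv-\ell$ satisfies*

$$\nabla V\cdot v\le-\tfrac12|v|^2,\qquad|\nabla V|\le C|v|,\tag{5}$$

$$c\,(|v|^2+\mathcal E)\le V\le C|v|^{1/\rho}.\tag{6}$$

*Proof.* Lemma C.1 and Assumption 2 give (6). The bound on $\nabla V$ follows from $\nabla V=2v'^{\mathsf T}Pv-Sv$. Moreover $-v^{\mathsf T}Sv=2|v_\theta|^2-|v|^2$, and Lemma A.3(b) gives $|v_\theta|^2\le|\Pi_Tv_\theta|^2+|\Pi_Yv|^2$. Hence

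$$\begin{aligned}\nabla V\cdot v&=v^{\mathsf T}(Pv'+v'^{\mathsf T}P-S)v\\&\le-|v|^2-(\kappa-2)|\Pi_Yv|^2+2|\Pi_Tv_\theta|^2+2\|P\|\,\|v'-J\|\,|v|^2 .\end{aligned}\tag{7}$$

By Lemma C.2 and continuity of $v'$, this is at most $-\frac34|v|^2$ near $u^*$. ∎

### C.2. Convergence proof

*Proof of Theorem 3.1.* Work on a ball around $u^*$ such that (5) and (6) hold on the ball of twice the radius. The second derivatives of $V$ are bounded there. For small $h$ and bounded $e$, Taylor expansion and (5) give

$$\begin{aligned}V(u+h(v+e))&\le V(u)-\tfrac h2|v|^2+Ch|v||e|+Ch^2(|v|^2+|e|^2)\\&\le V(u)-\tfrac h4|v|^2+Ch|e|^2 .\end{aligned}\tag{8}$$

A step of SimGD has $e=0$, and a step of AltGD has $|e|\le Ch|v|$. Using the field $w$ adds a term $o(|v|)$ to $e$. After shrinking the ball and the bound on $h$, we have in all cases

$$V(u_{k+1})\le V(u_k)-\tfrac h8|v(u_k)|^2,\qquad|u_{k+1}-u_k|\le2h|v(u_k)|.\tag{9}$$

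By (6), Lemma A.1 applies with $W_k=V(u_k)$ and $g_k=|v(u_k)|$, up to the first exit from any smaller ball around $u^*$. The length of the path up to that time is at most $CV(u_0)^{1-\rho}$, which tends to zero as $u_0\to u^*$. So if $u_0$ is close enough to $u^*$, there is no exit and the trajectory has finite length. Lemma A.1 and (6) give $|v(u_k)|^2+\mathcal E(u_k)\le Cr_k$. The limit is therefore stationary and lies in $\mathcal M_G\times\mathcal M_D$. ∎

### C.3. The realizable case

*Proof of Corollary 3.3.* By I, we have $v(u^*)=0$, $A=0$ and $B=f'(0)g'(\theta^*)$. Moreover

$$H(\psi)=\mathrm E_{p_{\mathcal D}}\big[2f(0)-f(D_\psi)-f(-D_\psi)\big]+R_1(\psi).$$

For $\psi$ near $\psi^*$, the function $D_\psi$ is uniformly small on the data support. So II gives $c\eta\le H\le C\eta$. This proves Assumption 1 and identifies $\mathcal M_D$.

Let $M=\{\theta:p_\theta=p_{\mathcal D}\}$. By III(ii), its tangent space at $\theta^*$ is $\ker B$. The map $\theta\mapsto\Pi_{\operatorname{range}B}\nabla_\psi\mathcal L(\theta,\psi^*)$ is a submersion onto $\operatorname{range}B$ at $\theta^*$. Its level set through $\theta^*$ is locally a smooth manifold of the same dimension as $M$, and it contains $\mathcal M_G\supset M$. The three sets therefore agree near $\theta^*$, and $T=\ker B$.

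For $\theta\in M$, the Cauchy–Schwarz inequality gives

$$|\nabla_\theta\mathcal L|^2=\big|\mathrm E_{p(z)}\big[f'(D_\psi(G_\theta))\,(\nabla_\theta G_\theta)^{\mathsf T}\nabla_xD_\psi(G_\theta)\big]\big|^2\le C\,\mathrm E_{p_{\mathcal D}}|\nabla_xD_\psi|^2\le CH(\psi).$$

This is Assumption 3(b). Expanding it at $(\theta^*,\psi^*+sy)$ as $s\to0$ yields $|B^{\mathsf T}y|^2\le Cy^{\mathsf T}Qy$. Hence $\operatorname{range}B\subset\operatorname{range}Q$, and $QBx\ne0$ for all nonzero $x\in T^\perp$. So (1) holds for every $\beta>0$, and Assumption 4 follows.

(a) Assumption 2 holds by analyticity, so Theorem 3.1 applies. With the non-saturating loss the generator ascends $\mathrm E_{p_\theta}f(-D_\psi)$. This replaces $f'(D_\psi)$ by $f'(-D_\psi)$ in $v_\theta$, and so changes the field by at most

$$C\,\mathrm E_{p_\theta}\big[|D_\psi||\nabla_xD_\psi|\big]\le C\big(\eta(\psi)+|\alpha|^2\big)\le C\mathcal E .$$

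The first inequality compares $G_\theta(z)$ with $G_{\bar\theta}(z)$, which has law $p_{\mathcal D}$. By (4) the change is $o(|v|)$.

(b) By the two bounds above, $\mathcal M_G\times\mathcal M_D$ consists locally of stationary points with $\ell=0$. Under III(i) it is a manifold with tangent space $T\times\ker Q=\ker J$. If $\zeta$ denotes the distance to it, then $|v|\ge c\zeta$ and $|\ell|\le C\zeta^2$ near $u^*$. So Assumption 2 holds with $\rho=\frac12$, which settles $R_1$.

The difference $\nabla_\psi(R_2-R_1)$ vanishes for $\theta\in M$. By I, its $\theta$-derivative vanishes at $u^*$. It is therefore $o(|\alpha|)$, and this is $o(|v|)$ by (4). The last sentence of Theorem 3.1 now covers $R_2$. ∎

### C.4. Perturbed data

*Proof of Theorem 3.4.* By (4), every stationary point near a point of $K$ has the same value of $\mathcal L$ and the same function $L(\theta,\cdot)$ as that point. Since $K$ is connected, $\ell$, $\mathcal M_G$ and $H$ are common to all its points.

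Let $v_q=S\nabla\mathcal L_q$. Near $K$ we have $\|v_q-v\|_{C^1}\le C\varepsilon$. Each derivative of $\mathcal L_q$ is bounded there uniformly in $q$, because $\mathcal X$ is compact. The generator component of $v_q$ does not depend on $q$, so (2) holds for $\mathcal L_q$ as well.

The estimate (7) therefore applies to $v_q$. We can cover $K$ by finitely many balls $U_i$ centered in $K$, with matrices $P_i$ from Lemma C.3, such that (6) holds on $U_i$ and, for all small $\varepsilon$,

$$v_q^{\mathsf T}(P_iv_q'+v_q'^{\mathsf T}P_i-S)v_q\le-\tfrac34|v_q|^2\quad\text{on }U_i .$$

Take a smooth partition of unity $\chi_i$ near $K$ subordinate to this cover, and define

$$P(u)=\sum_i\chi_i(u)P_i,\qquad V_q=v_q^{\mathsf T}P(u)v_q-\ell-\Delta_q,\qquad V=V_{p_{\mathcal D}} .$$

The inequalities above are preserved by convex combinations of the $P_i$. Differentiating $P(u)$ adds only $O(|v_q|^3)$ to $\nabla V_q\cdot v_q$. So for small $\delta$ and $\varepsilon_0$, on the $3\delta$-neighborhood of $K$ the pair $(V_q,v_q)$ satisfies (5) uniformly in $q$, and $V$ satisfies (6). Choose $h_0$ so that steps from the $\delta$-neighborhood have length at most $\delta$, and so that (8) and (9) hold for $(V_q,v_q)$.

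**(a)** By (9), the bounded sequence $V_q(u_k)$ is nonincreasing and $v_q(u_k)\to0$. Let $\bar u$ be a cluster point. It is stationary, and $W_k=V_q(u_k)-V_q(\bar u)$ decreases to zero. The gradient inequality for $\mathcal L_q$ gives a ball around $\bar u$ and an exponent $\rho'$ such that $W_k^{\rho'}\le C|v_q(u_k)|$ whenever $u_k$ lies in that ball. Apply Lemma A.1 from an index at which $|u_k-\bar u|$ and $W_k$ are both sufficiently small. The rest of the trajectory stays in the ball and has finite length, so it converges to $\bar u$.

**(b)** Let $u^\circ=(\theta^\circ,\psi^\circ)$ be such a point, and suppose $u^\circ\in U_i$. We may choose the balls and $\varepsilon_0$ so small in advance that three things hold: $\theta^\circ$ is regular, $N(\theta^\circ)$ is close to its value at the center of $U_i$, and $\nabla^2\mathcal L_q(u^\circ)$ is close to $\nabla^2\mathcal L$ at that center.

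The inequality of Lemma A.3(a) then persists at $u^\circ$, with the same $\beta$ and almost the same $\mu$ and $\nu$. So Lemma C.1 applies to $\mathcal L_q$ at $u^\circ$, with a constant $\kappa_0^\circ$ that exceeds the one at the center by at most one. In particular $P_i\succeq\kappa_0^\circ I$. This holds for every $i$ with $u^\circ\in U_i$, so $V_q-V_q(u^\circ)\ge0$ near $u^\circ$. Together with (9) and the gradient inequality for $\mathcal L_q$ at $u^\circ$, Lemma A.1 gives local convergence as in Section C.2.

**(c)** A step for $\mathcal L_q$ has the form $u+h(v+e)$ with $|e|\le C(\varepsilon+h|v|)$. For small $h_0$, (8) gives

$$V(u_{k+1})\le V(u_k)-\tfrac h8|v(u_k)|^2+C_1h\varepsilon^2\qquad(k<k_{\rm ex}).\tag{10}$$

Call step $k$ *large* if $|v(u_k)|^2>16C_1\varepsilon^2$. A large step lowers $V$ by at least $\frac h{16}|v(u_k)|^2$ and has length at most $Ch|v(u_k)|$. For any other step, (6) and (10) show that $V\le C\varepsilon^{1/\rho}$ both before and after it.

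Let $k_1$ be the first step that is not large. Up to $\min(k_1,k_{\rm ex})$, Lemma A.1 gives $V(u_k)\le Cr_k$ and bounds the path length by $CV(u_0)^{1-\rho}$. For small $\delta_0$ the iterates thus remain within $\delta/2$ of $K$ during this phase. For $k_1\le k\le k_{\rm ex}$, induction gives $V(u_k)\le C\varepsilon^{1/\rho}$. Now (c) follows from (6).

**(d)** Suppose $k_{\rm ex}<\infty$. Then $k_1<k_{\rm ex}$, and we put $t=h(k_{\rm ex}-k_1)$. Summing (10) between these indices gives $\sum h|v(u_k)|^2\le C(\varepsilon+\varepsilon^2t)$. The iterates travel at least $\delta/2$ in this period, so by Cauchy–Schwarz

$$\tfrac\delta2\le C\Big(\sqrt{\varepsilon t+\varepsilon^2t^2}+\varepsilon t\Big).$$

Hence $\varepsilon t\ge c$.

If there are no further stationary points near $K$, then for small $\delta$, (6) gives $V\ge m>0$ on the compact shell $\{\delta\le\operatorname{dist}(\cdot,K)\le2\delta\}$. An exiting iterate would lie in this shell. But the proof of (c) gives $V(u_{k_{\rm ex}})\le C\varepsilon^{1/\rho}$, which is less than $m$ for small $\varepsilon_0$.

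**(e)** Now we can take $\rho=\frac12$. Suppose $k_{\rm ex}<\infty$. For $k_1\le k\le k_{\rm ex}$ we have $V(u_k)\le C\varepsilon^2$, so $|v_q|^2$, $|\ell|$ and $H$ are all $O(\varepsilon^2)$ at $u_k$. By III(i), $\operatorname{dist}(\psi_k,\mathcal M_D)\le C\varepsilon$.

For $\psi\in\mathcal M_D$ near $\psi^*$, the integrand defining $\Delta_q$ equals $f(0)$ on $\operatorname{supp}p_{\mathcal D}$, so $\Delta_q(\psi)=0$. Since $|\nabla\Delta_q|\le C\varepsilon$, we get $|\Delta_q(\psi_k)|\le C\varepsilon^2$, and thus $|V_q(u_k)|\le C\varepsilon^2$. Summing (9) for $V_q$ from $k_1$ to $k_{\rm ex}$ gives $\sum h|v_q(u_k)|^2\le C\varepsilon^2$. With $t$ as in (d), Cauchy–Schwarz yields $\delta/2\le C\varepsilon\sqrt t$. ∎

### C.5. Minibatches

*Proof of Theorem 3.5.* We may assume that $U$ is a small ball as in Section C.2. Let $\sigma$ be the exit time from $U$, and let $\mathrm E_k$ denote expectation given the first $k$ steps. For $k<\sigma$, both methods can be written as

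$$u_{k+1}=u_k+h_k\big(v(u_k)+\xi_k+e_k\big),\qquad\mathrm E_k\xi_k=0,\quad|\xi_k|\le C,\quad|e_k|\le Ch_k .$$

Here $v(u_k)+\xi_k$ is the minibatch field at $u_k$, and $e_k$ accounts for alternation. The bounds follow from smoothness and compact support.

Put $g_k=|v(u_k)|$. By (5) and Taylor expansion,

$$\mathrm E_kV(u_{k+1})\le V(u_k)-\tfrac12h_kg_k^2+C_2h_k^2 .$$

Let $s_k=C_2\sum_{j\ge k}h_j^2$ and $Z_k=V(u_k)+s_k>0$. For small $h$ we have $s_k\le1$, so (6) gives $Z_k^\rho\le C(g_k+\sqrt{s_k})$. By concavity, for $k<\sigma$,

$$\mathrm E_kZ_{k+1}^{1-\rho}\le Z_k^{1-\rho}-\frac{c\,h_kg_k^2}{g_k+\sqrt{s_k}}\le Z_k^{1-\rho}-c\,h_k\big(g_k-\sqrt{s_k}\big).$$

Because $a>\frac34$, we have $\sum_kh_k\sqrt{s_k}\le Ch^2\sum_k(k+1)^{1/2-2a}\le Ch^2$. Summing up to $\sigma$ therefore gives

$$\mathrm E\sum_{k<\sigma}h_kg_k\le CZ_0^{1-\rho}+Ch^2 .$$

The stopped martingale $\sum_{k<\sigma}h_k\xi_k$ is bounded in $L^2$. It converges almost surely, and by Doob's inequality the supremum of its partial sums has expectation at most $Ch$. Also $\sum_{k<\sigma}h_k|e_k|\le Ch^2$.

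So the stopped iterates converge almost surely, and their maximal distance from $u_0$ has expectation at most $C(Z_0^{1-\rho}+h)$. Markov's inequality gives $\Pr(\sigma<\infty)\to0$ as $(u_0,h)\to(u^*,0)$. On the event $\sigma=\infty$ we have $\sum h_kg_k<\infty$ almost surely, while $\sum h_k=\infty$. The limit is thus stationary, and by (4) it lies in $\mathcal M_G\times\mathcal M_D$. ∎
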